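# Semi-Infinite Optimization with Gaussian Data on a Torus. The Set of Objectives with Non-Unique Solution

Claude

*Autonomous unpublished manuscript*

We study linear semi-infinite problems whose constraints are indexed by a torus and have smooth coefficients perturbed by independent fractional Gaussian fields of smoothness $\alpha>1$. We determine exactly when, almost surely, no non-zero objective has two solutions. In the remaining cases we compute the essential supremum of the Hausdorff dimension of the set of exceptional objectives. Both results are proved for solution sets of every positive dimension.

## 0. Introduction

Let $T=\mathbb R^d/(2\pi\mathbb Z)^d$, $d\ge1$, $n\ge2$, and let $B:T\to\mathbb R^n$ and $b:T\to\mathbb R$ be continuous. For $1\le k\le n-1$ put

$$\Omega=\{x\in\mathbb R^n:\langle B(t),x\rangle\ge b(t)\ \text{ for all }t\in T\},$$

$$N_k=\{p\ne0:\ \dim\operatorname{Argmin}\{\langle p,x\rangle:x\in\Omega\}\ge k\},$$

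where $\dim$ denotes Hausdorff dimension. Thus $N_1$ consists of the non-zero objectives with more than one solution.

Fix $\alpha>1$. Let $\xi$ be the centred Gaussian field on $T$ with covariance

$$\sum_{\omega\in\mathbb Z^d}c_\omega\cos\langle\omega,s-t\rangle,\qquad c_0=1,\quad c_\omega=|\omega|^{-2\alpha-d}\ \ (\omega\neq0).$$

Its paths belong to $C^\beta$ for every $\beta<\alpha$. We consider the data

$$(B,b)=(B^0,b^0)+\kappa(\xi_1,\dots,\xi_{n+1}),\tag{1}$$

where $(B^0,b^0)$ is any $C^\infty$ pair, $\kappa>0$, and the $\xi_i$ are independent copies of $\xi$. Put

$$\gamma=\min\{\alpha-1,1\},\qquad D_j=\min\{jd,\ (k+1)(n-k)-j(kd+k+1)\}.$$

Call an integer $j\ge1$ *admissible* if $D_j>0$, or if $D_j=0$ and $\alpha>2$. The number $j$ will count active constraints.

Our main result, Theorem 6.1, says that for the data (1) the set $N_k$ is almost surely empty if no $j$ is admissible, and that otherwise

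$$\operatorname{ess\,sup}\dim N_k=\max\{j+\gamma D_j:\ j\text{ admissible}\}.$$

In particular, uniqueness holds almost surely for all non-zero objectives at once if and only if $d>2(n-2)$, or $d=2(n-2)$ and $\alpha\le2$. For three variables over a circle the formula gives $\operatorname{ess\,sup}\dim N_1=\min\{\alpha,2\}$. An almost sure equality is impossible, since $\Omega$ is empty with positive probability.

Christov and Todorov [1], continuing work of Nürnberger [2], proved that uniqueness holds on an open dense part of the solvable problems. There the objective is perturbed together with the constraints, so the size of $N_k$ is left open. For any closed convex set one has $\dim N_k\le n-k$ [3], with equality for $n$-dimensional polytopes. Finer statements about almost every objective are known for semi-algebraic sets [4].

The closest result about all objectives that we know is the theorem of Alexander and Eldan [5] that the Brownian convex hull is smooth. By polarity, it gives $N_1=\emptyset$ when $B$ is a Brownian path on an interval and $b=-1$. For differentiable data the answer turns out to depend on $n$, $d$ and $\alpha$.

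For $\alpha>2$ the numbers $D_j$ come from a transversality count, of the kind used for convex hulls of smooth manifolds [6]. Most of our work concerns $1<\alpha\le2$, where transversality is not available. Lemma 3.1 adapts an argument of Molchan [7]. The probability bound in Lemma 4.1 uses an idea of Handa [8], and the random measures of Section 5 follow Kahane [9].

## 1. Faces of the feasible set

The number $k$ is fixed throughout. The letters $c,C$ denote positive constants which may change from line to line. In this section $(B,b)$ is an arbitrary $C^1$ pair.

Write $Z=(Z_0,\dots,Z_n)=(-b,B)$ and $Z_u=\langle u,Z\rangle$ for $u\in\mathbb R^{n+1}$. The standard basis of $\mathbb R^{n+1}$ is $e_0,\dots,e_n$. A point $x$ is feasible exactly when $Z_{(1,x)}\ge0$, and the Slater condition means that $Z_{(1,x)}>0$ for some $x$.

Let $S_j$ be the set of $t=(t_1,\dots,t_j)\in T^j$ with distinct entries for which the face

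$$\Omega(t)=\{x\in\Omega:\ Z_{(1,x)}(t_i)=0,\ i=1,\dots,j\}$$

has dimension at least $k$.

**1.1. Proposition.** *If $t\in S_j$, $y_i>0$ and $p=\sum y_iB(t_i)\ne0$, then $p\in N_k$. Under the Slater condition every $p\in N_k$ has this form, and*

$$\dim N_k\le\sup\{j+\dim S_j:\ S_j\ne\emptyset\}.$$

Proof. For such a combination,

$$\langle p,x\rangle=\sum y_ib(t_i)+\sum y_iZ_{(1,x)}(t_i).$$

So the solution set is $\Omega(t)$ whenever $\Omega(t)\neq\emptyset$. Under the Slater condition, a non-zero objective with a solution $x$ is a positive combination of finitely many $B(t_i)$ with $t_i$ active at $x$ [1, Theorem 4.2]. Finally, the map $(y,t)\mapsto p$ is locally Lipschitz. ∎

For the opposite estimate we need some local notation.

1. A *system of balls* consists of disjoint closed balls $U_1,\dots,U_j\subset T$ of radius $4s_0$, where $s_0\le1/10$. Each is identified with a ball centred at $0\in\mathbb R^d$.
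2. $U=\bigcup U_i$ and $Q=\{t\in U_1\times\dots\times U_j:\ |t_i|\le s_0\text{ for all }i\}$.
3. $\mathcal A$ is the space of functions on $U$ which are affine on each $U_i$. Such a function has $j$ constant terms and $jd$ slopes.
4. For $t\in Q$, $J_tg\in\mathcal A$ is the function tangent to $g$ at $t_1,\dots,t_j$. We write $J_tZ$ for the linear map $u\mapsto J_tZ_u$.
5. $R_\tau g(s)=g(s)-g(\tau)-\langle\nabla g(\tau),s-\tau\rangle$.

**1.2. Definition.** *A non-empty compact set $F\subset Q$ is regular if there are $c>0$ and maps $u_0,\dots,u_k:F\to\mathbb R^{n+1}$, Hölder of every order below $\gamma$, such that for each $t\in F$:*

a) *the coordinates $0,\dots,k$ of $u_a(t)$ are those of $e_a$;*

b) *$Z_{u_0(t)}(t_i)=0$ for every $i$, and for $s\in U_i$ and $1\le a\le k$,*

$$Z_{u_0(t)}(s)\ge c|s-t_i|^{1+\gamma},\qquad Z_{u_0(t)}(s)\ge c|Z_{u_a(t)}(s)|;$$

c) *$B(t_1),\dots,B(t_j)$ are linearly independent.*

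Regularity depends only on $Z|_U$. Fix a smooth $\eta\ge0$ which equals $1$ outside $U$ and vanishes on the part $|s|\le2s_0$ of each ball.

**1.3. Proposition.** *If $F$ is regular, then for all large $\Theta$ the data $(B,b-\Theta\eta)$ satisfy $F\subset S_j$ and $\dim N_k\ge j+\dim F$.*

Proof. The change of $b$ adds $\Theta\eta$ to $Z_{u_0(t)}$ and leaves $Z_{u_a(t)}$, $a\ge1$, unchanged. Hence b) persists, and for large $\Theta$ its last inequality holds on all of $T$.

The vectors $u_0(t)$ and $u_0(t)+cu_a(t)$, $1\le a\le k$, therefore have the form $(1,x)$ with $k+1$ affinely independent points $x\in\Omega(t)$. Thus $F\subset S_j$.

Write $u_0(t)=(1,x(t))$. Take $(y,t)$ and $(y',t')$ in $[1,2]^j\times F$, and let $p,p'\in N_k$ be the corresponding objectives from Proposition 1.1. Then

$$\langle x(t)-x(t'),p'-p\rangle=\sum y_i'Z_{u_0(t)}(t_i')+\sum y_iZ_{u_0(t')}(t_i)\ge c|t-t'|^{1+\gamma}.$$

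Since $|x(t)-x(t')|\le C|t-t'|^{\gamma-\varepsilon}$, we obtain $|t-t'|^{1+\varepsilon}\le C|p-p'|$. By c) and compactness,

$$|y-y'|\le C(|p-p'|+|t-t'|).$$

So $(y,t)\mapsto p$ has an inverse which is Hölder of every order below $1$, and it does not decrease dimension. ∎

## 2. Gaussian data

We use the standard theorems of Dudley, Borell, Fernique and Kakutani, and the following two facts [10]. Here $g$ is a centred Gaussian field and $A$ is a Borel set of paths.

(G1) If $h$ lies in the Cameron–Martin space of $g$, with norm $\|h\|$, then $g$ and $g+h$ have equivalent laws. By Hölder's inequality applied to the density,

$$\mathsf P(g\in A)\le\mathsf P(g\in A+h)^{1-\varepsilon}\exp\big(\|h\|^2/(2\varepsilon)\big),\qquad0<\varepsilon<1.$$

(G2) If $g'=\varrho g+\sqrt{1-\varrho^2}\,\tilde g$, where $\tilde g$ is an independent copy of $g$, then Nelson's hypercontractive inequality gives

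$$\mathsf P(g\in A,\ g'\in A)\le\mathsf P(g\in A)^{2/(1+|\varrho|)}.$$

For $\xi$ we have $\|h\|^2=\sum|\hat h(\omega)|^2/c_\omega$, which is finite for smooth $h$. Our assertions concern only null sets, and multiplying the data by a positive number does not change $\Omega$. We may therefore assume from now on that $Z_0,\dots,Z_n$ are independent copies of $\xi$. All probability spaces are completed.

Let $\phi\ge0$ be a smooth radial function supported in $|s|\le1/2$, and put $K=\phi*\phi$. Normalize $\phi$ so that

$$(2\pi)^{-d}\int_0^\infty\ell^{2\alpha+d-1}\hat K(\ell e)\,d\ell=1\qquad(|e|=1).$$

For $0\le\ell_1<\ell_2\le1$ define the stationary covariance

$$K_{\ell_1,\ell_2}(s)=\int_{\ell_1}^{\ell_2}\ell^{2\alpha}K(s/\ell)\,\frac{d\ell}{\ell},\qquad s\in\mathbb R^d.$$

It vanishes for $|s|\ge\ell_2$.

**2.1. Lemma.** *For every system of balls the following laws are equivalent:*

a) *the law of $\xi|_U$;*

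b) *the law obtained by taking an independent copy of $\xi$ on each $U_i$;*

c) *the law obtained by taking an independent Gaussian field with covariance $K_{0,1}$ on each $U_i$.*

Proof. The periodization of $K_{0,\ell_2}$ has the positive Fourier coefficients

$$c'_\omega=(2\pi)^{-d}\int_0^{\ell_2}\ell^{2\alpha+d-1}\hat K(\ell\omega)\,d\ell.$$

The differences $c'_\omega/c_\omega-1$ decay faster than any power of $|\omega|$. By Kakutani's theorem the corresponding periodic field is equivalent in law to $\xi$, for every $\ell_2$.

For small $\ell_2$ its restrictions to the balls are independent, which proves the equivalence of a) and b). For $\ell_2=1$ its covariance on a single ball is $K_{0,1}$, which proves the equivalence of b) and c). ∎

Put

$$m=\max\{0,\ j(d+1)-(n-k)\},\qquad q=(k+1)m,$$

so that $D_j=jd-q$. Given $C_0$, let $Y(\delta)$ be the set of linear maps $\mathbb R^{n+1}\to\mathcal A$ of norm at most $C_0$ whose restriction to some $(k+1)$-dimensional subspace has norm at most $\delta$.

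**2.2. Lemma.** *Let the coordinates of $Z|_U$ be independent with the law 2.1 b). Let the event $E$ depend only on $Z|_U$ and be invariant under addition of elements of $\mathcal A^{n+1}$. Then, uniformly in $\tau\in Q$ and $\delta>0$,*

$$\mathsf P\big(E,\ J_\tau Z\in Y(\delta)\big)\le C\delta^q\,\mathsf P(E).$$

Proof. Elements of $\mathcal A$ extend to smooth functions, so they lie in the Cameron–Martin space. Hence $Z|_U=Z'+X$, where $X$ is a non-degenerate Gaussian vector in $\mathcal A^{n+1}$ independent of $Z'$. The event $E$ is determined by $Z'$, and $J_\tau Z=J_\tau Z'+X$. The probability is therefore at most $C\,\mathsf P(E)\operatorname{vol}Y(\delta)$.

We may assume $q>0$ and $\delta\le1$. The Grassmannian of $(k+1)$-dimensional subspaces has a $\delta$-net with at most $C\delta^{-(k+1)(n-k)}$ elements. The maps of norm at most $C_0$ which are $O(\delta)$ on a given subspace have volume at most $C\delta^{(k+1)j(d+1)}$. Thus $\operatorname{vol}Y(\delta)\le C\delta^q$. ∎

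**2.3. Lemma.** *Almost surely, either $\Omega=\emptyset$ or the Slater condition holds.*

Proof. Lowering $b$ by a positive constant makes a feasible system strictly feasible. So there is at most one real $z$ for which $(B,b+z)$ is feasible without satisfying the Slater condition. The constant Fourier coefficient of $b$ is a non-degenerate Gaussian variable independent of the remaining data. ∎

## 3. The upper estimate

For $1<\alpha\le2$ put

$$w(\rho)=\rho^{\alpha-1}\quad(\alpha<2),\qquad w(\rho)=\rho\sqrt{\log(1/\rho)}\quad(\alpha=2).$$

The Fourier series gives $\mathsf E|\nabla\xi(s)-\nabla\xi(s')|^2\le Cw(|s-s'|)^2$ for $|s-s'|\le1/2$. For small $\varepsilon>0$ and $r\to0$ write

$$\Gamma=w(r)/r,\qquad\Lambda=\Gamma^\varepsilon,\qquad L=\log(1/r).$$

For small $r$ we have $\sqrt L\le\Gamma\le1/r$. Constants may depend on $\varepsilon$, but not on $r$.

For $\tau\in T$ let $A(\tau)$ be the set of continuous $g$ for which some $\zeta\in\mathbb R^d$ satisfies

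$$g(s)-g(\tau)-\langle\zeta,s-\tau\rangle\ge-3\Lambda^{-2}|s-\tau|\,w(|s-\tau|)\qquad(r\le|s-\tau|\le s_0).$$

**3.1. Lemma.** *For $1<\alpha\le2$ and small $r$,*

$$\mathsf P(\xi\in A(\tau))\le C\Lambda^{4d}\Gamma^{-d}.$$

Proof. Let $M(\tau,\zeta)$ be the set of $g$ with

$$g(s)-g(\tau)>\langle\zeta,s-\tau\rangle\qquad(r\le|s-\tau|\le s_0).$$

If $r\le|\tau-\tau'|\le s_0$, then $M(\tau,\zeta)$ and $M(\tau',\zeta)$ are disjoint. By stationarity,

$$\mathsf P(\xi\in M(\tau,\zeta))\le Cr^d\quad\text{for every }\zeta.\tag{2}$$

Next define

$$h(s)=C\sum_{2\le|\omega|\le1/r}a_\omega\big(1-\cos\langle\omega,s-\tau\rangle\big),$$

where $a_\omega=|\omega|^{-\alpha-d}$ if $\alpha<2$, and $a_\omega=|\omega|^{-2-d}(\log|\omega|)^{-1/2}$ if $\alpha=2$. In both cases $\|h\|^2\le C\log\Gamma$. Keeping only the terms with $|\omega|\le1/|s-\tau|$, we see that for a large constant in the definition,

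$$h(s)-h(\tau)\ge|s-\tau|\,w(|s-\tau|)\qquad(r\le|s-\tau|\le s_0).$$

Let $A'=A(\tau)\cap\{\|g\|_\infty\le\Lambda\}$. If $g\in A'$, its vector $\zeta$ satisfies $|\zeta|\le C\Lambda$, as one sees by taking $|s-\tau|=s_0$. Moreover, once $\Lambda>4$,

$$g+h/\Lambda\in M(\tau,\zeta')\quad\text{whenever}\quad|\zeta'-\zeta|\le\Lambda^{-2}w(r).$$

Integrating (2) over $|\zeta'|\le C\Lambda$ gives

$$\mathsf P(\xi\in A'+h/\Lambda)\le\frac{Cr^d\Lambda^d}{(\Lambda^{-2}w(r))^d}=C\Lambda^{3d}\Gamma^{-d}.$$

Since $\|h/\Lambda\|\le1$ for small $r$, (G1) yields $\mathsf P(\xi\in A')\le C\Lambda^{4d}\Gamma^{-d}$. It remains to add $\mathsf P(\|\xi\|_\infty>\Lambda)\le Ce^{-c\Lambda^2}$. ∎

**3.2. Theorem.** *If $j$ is not admissible, then $S_j=\emptyset$ almost surely. If $j$ is admissible, then $\dim S_j\le\gamma D_j$ almost surely.*

Proof. Fix a system of balls and numbers $0<\vartheta<1$ and $C_0$. Let $S$ be the set of $t\in Q$ with the following property. There are $k+1$ linearly independent unit vectors $u$ such that $Z_u\ge0$ on $U$ and $Z_u(t_i)=0$ for all $i$, and two of them, $u$ and $v$, satisfy $|\langle u,v\rangle|\le\vartheta$. Put $S=\emptyset$ if $\sup_{\tau\in Q}\|J_\tau Z\|>C_0$.

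Countably many such sets cover $S_j$, so it suffices to treat $S$. As $S$ depends only on $Z|_U$, we may use the law 2.1 b). For $t\in S$ the kernel of $J_tZ$ has dimension at least $k+1$.

a) Let $\alpha>2$, and take an $r$-net of $Q$ with at most $Cr^{-jd}$ points. On the event $\|Z\|_{C^2(U)}\le C_1$, each net point $\tau$ within distance $r$ of $S$ has $J_\tau Z\in Y(Cr)$. By Lemma 2.2 the expected number of net points with this last property is at most $Cr^{-D_j}$. Both assertions follow from Fatou's lemma, since $C_1$ is arbitrary.

b) Let $\alpha\le2$. Take an $r\Lambda^{-3}$-net of $Q$ with at most $C(\Lambda^3/r)^{jd}$ points. For a net point $\tau$, let $G(\tau,y)$ be the event

$$|\nabla Z(s)-\nabla Z(\tau_i)|\le y\,w(\max\{|s-\tau_i|,r\})\qquad(|s-\tau_i|\le s_0,\ i\le j).$$

The bounds of Dudley and Borell, applied on balls with dyadic radii, give

$$\mathsf P(G(\tau,y)^c)\le CLe^{-cy^2}.$$

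In particular, with probability tending to $1$, the event $G(\tau,L)$ holds for all net points.

Suppose that $t\in S$, that $|t-\tau|\le r\Lambda^{-3}$, and that $G(\tau,y)$ holds. For a unit vector $u\in\ker J_tZ$ we have $|\nabla Z_u|\le2yw(r)$ within distance $r$ of each $\tau_i$. Hence

$$|Z_u(\tau_i)|\le2y\Lambda^{-3}rw(r),\qquad J_\tau Z\in Y(Cyw(r)).\tag{3}$$

Now let $y=\Lambda$. Replace the two vectors $u,v$ by nearest points $u',v'$ of a fixed $\Lambda^{-3}$-net of the unit sphere. There are at most $C\Lambda^{6n}$ possible pairs. For small $r$,

$$|\langle u',v'\rangle|\le\vartheta':=(1+\vartheta)/2.$$

For $r\le\rho=|s-\tau_i|\le s_0$, (3) and the inequality $Z_u\ge0$ give

$$Z_u(s)-Z_u(\tau_i)\ge-2\Lambda^{-2}\rho w(\rho).$$

The event $G(\tau,\Lambda)$ also gives $|R_{\tau_i}Z_{u'-u}(s)|\le\Lambda^{-2}\rho w(\rho)$. Therefore $Z_{u'}\in A(\tau_i)$, and likewise $Z_{v'}\in A(\tau_i)$.

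Call a net point $\tau$ *marked* in either of the following cases.

1. $J_\tau Z\in Y(C\Lambda w(r))$, and some pair from the spherical net with $|\langle u',v'\rangle|\le\vartheta'$ satisfies $Z_{u'},Z_{v'}\in A(\tau_i)$ for all $i$.
2. $J_\tau Z\in Y(CLw(r))$, and $G(\tau,\Lambda)$ fails.

We have shown that, with probability tending to $1$, the balls of radius $r$ about the marked points cover $S$.

In each case the second condition is invariant under addition of elements of $\mathcal A^{n+1}$. Lemmas 2.2 and 3.1, (G2), and independence between the balls give

$$\mathsf P(\tau\text{ is marked})\le C(\Lambda w(r))^q\Lambda^{6n}\big(\Lambda^{4d}\Gamma^{-d}\big)^{2j/(1+\vartheta')}+C(Lw(r))^qLe^{-c\Lambda^2}.$$

The second term is negligible, since $L\le\Gamma^2$. The expected number of marked points is thus at most

$$C\Lambda^{11jd+q+6n}\,\Gamma^{\,jd-2jd/(1+\vartheta')}\,w(r)^{-D_j}.$$

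The exponent of $\Gamma$ is negative. For small enough $\varepsilon$ the whole expression is $o(w(r)^{-D_j})$.

If $D_j\le0$, this tends to zero, so $S=\emptyset$ almost surely. If $D_j>0$, then with probability tending to $1$ at most $w(r)^{-D_j}\le r^{-\gamma D_j}$ balls of radius $r$ cover $S$. The Borel–Cantelli lemma along a subsequence gives $\dim S\le\gamma D_j$. ∎

## 4. Points of strict contact

Here $1<\alpha\le2$. For $\lambda\ge2$ let $V=(V_0,\dots,V_n)$ have independent centred Gaussian coordinates on $\mathbb R^d$ with covariance $K_{1/\lambda,1}$. This field is smooth and stationary. Its restrictions to sets at distance greater than $1$ are independent.

If $V^0,V^1,\dots$ are independent copies of $V$, then

$$W(s)=\sum_{l\ge0}\lambda^{-l\alpha}V^l(\lambda^ls)\tag{4}$$

converges locally in $C^1$ almost surely, and its coordinates have covariance $K_{0,1}$. We look for points where the Taylor remainder of $W_0$ is positive and dominates those of the other coordinates.

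**4.1. Lemma.** *For every $\varepsilon>0$ there are $\lambda\ge2$ and sets of paths $E(\tau)$, $\tau\in\mathbb R^d$, which are translates of one another, such that $\{\tau:V\in E(\tau)\}$ is closed and:*

a) $\pi_0:=\mathsf P(V\in E(\tau))\ge\lambda^{-d(1-\gamma)-\varepsilon}$;

b) $\mathsf P(V\in E(\tau)\cap E(\tau'))\le\pi_0^2\,(1+C/|\tau-\tau'|)$ *for $\tau\neq\tau'$;*

c) *if $V^l\in E(\lambda^lt)$ for all $l$, then for $|s-t|\le1$ and $1\le a\le n$,*

$$R_tW_0(s)\ge c|s-t|^\alpha,\qquad|R_tW_a(s)|\le C\,R_tW_0(s).$$

*The constants are deterministic.*

Proof. Fix $1<\beta<\alpha$, and put

$$\chi(\rho)=\min\{\rho^2,\rho^\beta\},\qquad h(s)=\int_{1/\lambda}^1\ell^\alpha\big(K(0)-K(s/\ell)\big)\frac{d\ell}\ell.$$

Define $E(\tau)$ by requiring, for all $s\in\mathbb R^d$,

$$R_\tau V_0(\tau+s)\ge c_1h(s)-c_2\chi(|s|),\qquad|R_\tau V_a(\tau+s)|\le C_1\chi(|s|)\quad(a\ge1).\tag{5}$$

These conditions are closed in $\tau$. The constants will be chosen in the order $c_1,c_2,\lambda,C_1$.

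We begin with c). Let $\psi(\rho)=\rho^\alpha$ if $\alpha<2$, and $\psi(\rho)=\rho^2\log(e/\rho)$ if $\alpha=2$. We have $K(0)-K(s)\ge c\min\{|s|^2,1\}$. Integration in $\ell$ and summation over $l$ give, for $|s|\le1$,

$$\sum_l\lambda^{-l\alpha}h(\lambda^ls)\ge c_*\psi(|s|),\qquad\sum_l\lambda^{-l\alpha}\chi(\lambda^l|s|)\le C_*\psi(|s|),$$

with $c_*,C_*$ independent of $\lambda\ge2$. Take $c_2=c_1c_*/(2C_*)$. Summing (5) over the terms of (4) proves c).

To prove a), let $E^0(\tau)$ be the event that $R_\tau V_0(\tau+s)\ge-c_2\chi(|s|)$ for all $s$. Let $\Psi$ be a positive multiple of $(1+|s|^2)^{\beta/2}$, so small that

$$R_\tau\Psi(\tau+s)\le c_2\chi(|s|)\quad\text{for all }\tau,s.$$

This is possible because its gradient is both Lipschitz and $(\beta-1)$-Hölder on $\mathbb R^d$.

As $\alpha>1$, the variances of $V_0$ and $\nabla V_0$ are bounded uniformly in $\lambda$. Applying the bounds of Dudley and Borell on unit cubes, we get $|V_0(s)|\le C(1+|s|)$ for all $s$ with probability at least $1/2$, where $C$ does not depend on $\lambda$.

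On this event, for each $|\zeta|\le1$, the function $V_0+\Psi-\langle\zeta,\cdot\rangle$ attains its minimum at a point $\tau$ of a fixed ball $O$. At that point $E^0(\tau)$ holds and $\nabla(V_0+\Psi)(\tau)=\zeta$. By the area formula,

$$c\le\int_O\mathsf E\Big[\mathbf 1_{E^0(\tau)}\,\big|\det\nabla^2(V_0+\Psi)(\tau)\big|\Big]d\tau.$$

The entries of $\nabla^2V_0(\tau)$ have variance at most $C\lambda^{2(1-\gamma)}\log\lambda$. Hölder's inequality, with an exponent arbitrarily close to $1$ on the indicator, shows that for fixed $c_2$,

$$\mathsf P(E^0(0))\ge\lambda^{-d(1-\gamma)-o(1)}\qquad(\lambda\to\infty).$$

The field $V_0$ is the integral of $\ell^{\alpha-d/2}\phi((s-x)/\ell)$ against white noise of intensity $dx\,d\ell/\ell$, $1/\lambda\le\ell\le1$. Up to an additive constant, $h$ is the covariance of $V_0$ with the integral of $-\ell^{-d/2}\phi(x/\ell)$. After subtracting that constant, we therefore have $\|h\|^2\le K(0)\log\lambda$.

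Also $R_0h=h$, so the shift by $c_1h$ turns $E^0(0)$ into the first condition of (5) at $\tau=0$. If $\pi_1$ is the probability of that condition, (G1) gives

$$\mathsf P(E^0(0))\le\pi_1^{1-\varepsilon'}\lambda^{c_1^2K(0)/(2\varepsilon')}.$$

Choose $\varepsilon'$ small, then $c_1$ small, then $\lambda$ large. We obtain $\pi_1\ge2\lambda^{-d(1-\gamma)-\varepsilon}$.

The remaining conditions in (5) are independent of the first. They have probability at least $1/2$ for large $C_1$, because $V$ is smooth and grows at most linearly. This proves a).

For b), let $E_\rho(\tau)$ be defined by (5) for $|s|\le\rho$ only. The function $h$ is bounded. So for large $\rho$, a path in $E_\rho(\tau)\setminus E(\tau)$ satisfies

$$\sup_{|s|\ge1}|R_\tau V(\tau+s)|/|s|\ge c\rho^{\beta-1}.$$

By Fernique's theorem this supremum has Gaussian tails. Hence $\mathsf P(V\in E_\rho(\tau))\le\pi_0+C/\rho$. For large $|\tau-\tau'|$ and $\rho=|\tau-\tau'|/4$, the events $V\in E_\rho(\tau)$ and $V\in E_\rho(\tau')$ are independent, which gives b). Bounded distances are covered by increasing $C$. ∎

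## 5. Existence of regular sets

Let $j$ be admissible, so that $q\le jd$, and fix a system of balls. Number the $jd$ coordinates of $Q$, and the corresponding slopes in $\mathcal A$, by $\nu=1,\dots,jd$. Let $\Pi:\mathcal A\to\mathbb R^m$ send a function with slopes $(\zeta_\nu)$ to

$$\Big(\sum_{\nu}\nu^{\,l}\zeta_\nu\Big)_{l=0,\dots,m-1}.$$

All $m\times m$ minors of this Vandermonde matrix are non-zero. The kernel of $\Pi$ has dimension $m'=j(d+1)-m\le n-k$. Choose a basis $f_1,\dots,f_{m'}$ of it which starts with the indicator functions of $U_1,\dots,U_j$. Also choose a complement $\mathcal C$ of the kernel. When $m=0$, the equations below involving $\Pi$ are void.

Suppose that for some $\Theta>0$ and a sufficiently small fixed $\delta_0$,

$$\|\Theta^{-1}J_tZ_{k+l}-f_l\|\le\delta_0\qquad(t\in Q,\ 1\le l\le m').\tag{6}$$

Let $\Pi_t:\mathcal A\to\mathbb R^m$ be the linear map which equals $\Pi$ on $\mathcal C$ and vanishes on these $m'$ vectors $J_tZ_{k+l}$. Then $\|\Pi_t-\Pi\|\le C\delta_0$. Consider the equations

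$$\Pi_tJ_tZ_a=0,\qquad a=0,\dots,k.\tag{7}$$

At a solution $t$ there are unique vectors $u_a(t)\in e_a+\operatorname{span}(e_{k+1},\dots,e_{k+m'})$ with $J_tZ_{u_a(t)}=0$. They satisfy

$$|u_a(t)-e_a|\le C\|J_tZ_a\|/\Theta,\qquad Z_{u_a(t)}=R_{t_i}Z_{u_a(t)}\ \text{ on }U_i.\tag{8}$$

By Cramer's rule they are locally Lipschitz functions of $J_tZ$, and hence Hölder in $t$ of every order below $\gamma$. Condition 1.2 a) holds by construction. Condition 1.2 c) follows from (6) for $l\le j$. So for a compact set of solutions of (7), only 1.2 b) remains to be checked.

**5.1. Theorem.** *If $\alpha>2$ and $D_j\ge0$, then with positive probability there is a regular set of dimension $D_j$.*

Proof. Define a smooth $Z^*$ on $U$ as follows. For $0\le a\le k$ put

$$Z_a^*(s)=\tfrac12\sum\nu^{\,am}s_\nu^2\quad\text{on }U_i,$$

where $\nu$ runs over the $d$ indices belonging to $U_i$. Put $Z^*_{k+l}=f_l$, and let any remaining coordinates vanish.

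For $Z^*$ the left side of (7) is the linear map

$$t\mapsto\Big(\sum_\nu\nu^{\,l}t_\nu\Big)_{l=0,\dots,q-1},$$

which is onto $\mathbb R^q$. If $Z$ is close to $Z^*$ in $C^2(U)$, then (6) holds with $\Theta=1$, and the left side of (7) is $C^1$-close to this map. Its zero set then contains a compact $C^1$ disc $F$ of dimension $jd-q=D_j$.

For $t\in F$ the Hessian of $Z_{u_0(t)}$ is close to the identity, and those of $Z_{u_a(t)}$ are bounded. With (8) this gives 1.2 b). Finally, every $C^2$-neighbourhood of a smooth function has positive probability, by (G1) and the positivity of centred Gaussian balls. ∎

**5.2. Theorem.** *If $1<\alpha\le2$ and $0<\sigma<\gamma D_j$, then with positive probability there is a regular set of dimension at least $\sigma$.*

Proof. Choose $\varepsilon>0$ with $\sigma+j\varepsilon<\gamma D_j$, and apply Lemma 4.1. On each $U_i$ define $W$ by (4), using independent fields $V^{i,l}$.

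*Step 1. A measure on the points of strict contact.* Let $\mu_N$ be the measure on $Q$ with density

$$\prod_{i\le j}\ \prod_{l<N}\pi_0^{-1}\,\mathbf 1\{V^{i,l}\in E(\lambda^lt_i)\}.$$

These densities form a non-negative martingale. So $\mu_N$ converges weakly, almost surely, to a measure $\mu$. It is carried by the compact set $F_0$ on which all the indicators equal $1$.

Take $t,s\in Q$ with $\rho_i=|t_i-s_i|>0$ for all $i$. Let $l_i$ be the least $l$ with $\lambda^l\rho_i\ge2$. We estimate the expected product of the densities at $t$ and $s$.

- Each level $l<l_i$ contributes at most $\pi_0^{-1}$.
- At level $l_i$ we discard both indicators and keep the factor $\pi_0^{-2}$.
- By 4.1 b), the levels $l>l_i$ together contribute at most $C$.

By 4.1 a), the expectation, even with those indicators discarded, is at most

$$C\prod_i\rho_i^{-d(1-\gamma)-\varepsilon}.\tag{9}$$

This is integrable on $Q\times Q$. Thus $\mu_N(Q)$ is bounded in $L^2$, and $\mathsf P(\mu\ne0)>0$.

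Choose $C_0$ so that the event $G=\{\mu\ne0,\ \|W\|_{C^1(U)}\le C_0\}$ has positive probability. Let $G'\supset G$ be the event that $\|W_a\|_{C^1(U)}\le C_0$ for all $a>k$.

Put $Z_{k+l}=W_{k+l}+\Theta f_l$ for $1\le l\le m'$, and $Z_a=W_a$ for $a>k+m'$. Here $\Theta$ is a large constant, depending only on $C_0$, $\delta_0$, the fixed frame and the constants in 4.1 c). Then (6) holds on $G'$, and there we define

$$\Phi(t)=(\Pi_tJ_tW_a)_{a=0,\dots,k}\in\mathbb R^q.$$

*Step 2. Increments of $\Phi$.* Keep $t,s$ as above. Condition on all fields except the coordinates $0,\dots,k$ of $V^{i,l_i}$, $i\le j$. This determines $G'$, $\Pi_t$, $\Pi_s$ and all indicators retained in (9).

Condition further on the values of the remaining terms of (4) at $t_i$ and $s_i$, and on their gradients at $s_i$. Since $\lambda^{l_i}\rho_i\ge2$ and the covariance is radial, their partial derivatives at $t_i$ are still independent Gaussian variables. Their standard deviations are comparable to $\rho_i^\gamma$.

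Now $\Phi(s)$ is fixed. Each of the $k+1$ blocks of $\Phi(t)$ is an affine function of its own $jd$ partial derivatives. The matrix of this function is within $C\delta_0$ of the Vandermonde matrix, so its $m\times m$ minors are bounded away from zero.

In each block use the $m$ derivatives with the largest $\rho_i$, and condition on the others. The product of the $m$ selected numbers $\rho_i$ is at least $\prod_i\rho_i^{m/j}$. Hence on $G'$ the conditional probability that $|\Phi(t)-\Phi(s)|<2\delta$ is at most

$$C\delta^q\prod_i\rho_i^{-\gamma q/j}.$$

Multiply this by (9) and by $|t-s|^{-\sigma}\le\prod_i\rho_i^{-\sigma/j}$. The result is integrable, because

$$d(1-\gamma)+\varepsilon+(\gamma q+\sigma)/j<d.$$

Letting $N\to\infty$ and using lower semicontinuity and Fatou's lemma, we obtain

$$\mathsf E\Big[\mathbf 1_{G'}\iint\frac{\mathbf 1\{|\Phi(t)-\Phi(s)|<2\delta\}}{|t-s|^\sigma}\,d\mu(t)\,d\mu(s)\Big]\le C\delta^q.\tag{10}$$

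*Step 3. Level sets of $\Phi$.* Write $I_\sigma(\mu)=\iint|t-s|^{-\sigma}d\mu\,d\mu$. A compact set carrying a non-zero measure of finite energy $I_\sigma$ has dimension at least $\sigma$ [11]. If $q=0$, (10) already gives $\dim F_0\ge\sigma$ almost surely on $G$.

If $q>0$, let $\mu_{z,\delta}$ be $\delta^{-q}$ times the restriction of $\mu$ to $\{|\Phi-z|<\delta\}$. By (10) and Fatou's lemma, almost surely on $G$ there is a sequence $\delta\to0$ along which $\int I_\sigma(\mu_{z,\delta})\,dz$ is bounded.

The masses $\mu_{z,\delta}(Q)$ are then bounded in $L^2(dz)$. So the image of $\mu$ under $\Phi$ has a density, and these masses converge almost everywhere to a fixed positive multiple of it.

For almost every $z$ where this density is positive, Fatou's lemma gives a further subsequence with bounded energies. A weak limit along it is a non-zero measure of finite energy on $F_0\cap\Phi^{-1}(z)$.

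By Fubini's theorem there is therefore a deterministic $z=(z_0,\dots,z_k)$ such that, with positive probability, $G$ holds and

$$F=F_0\cap\Phi^{-1}(z)$$

has dimension at least $\sigma$. The same conclusion holds for $q=0$, with $F=F_0$. Necessarily $|z|\le CC_0$, with $C$ independent of $\Theta$.

*Step 4. Regularity.* Choose $g_a\in\mathcal C$ with $\Pi g_a=z_a$, and put $Z_a=W_a-g_a$ for $0\le a\le k$. Every $t\in F$ solves (7), and (8) gives

$$|u_a(t)-e_a|\le CC_0/\Theta,\qquad Z_{u_a(t)}=R_{t_i}W_{u_a(t)}\ \text{ on }U_i.$$

Since $\Theta$ is large, Lemma 4.1 c) yields on $U_i$

$$Z_{u_0(t)}(s)\ge\tfrac12R_{t_i}W_0(s)\ge c|s-t_i|^{\alpha},\qquad|Z_{u_a(t)}(s)|\le C\,R_{t_i}W_0(s).$$

So $F$ is regular. The field $Z$ constructed here differs from $W$ by a deterministic element of $\mathcal A^{n+1}$. By Lemma 2.1 and (G1), its law is equivalent to that of the original data restricted to $U$. ∎

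## 6. Non-uniqueness of the solution

We can now prove the result announced in the introduction.

**6.1. Theorem.** *Let $T$ be the $d$-dimensional torus, $n\ge2$, $1\le k\le n-1$, and let $(B,b)$ be given by (1) with $\alpha>1$.*

a) *With positive probability $\Omega$ has a face of dimension at least $k$ on which $j$ distinct constraints are active if and only if $j$ is admissible. In that case*

$$\operatorname{ess\,sup}\dim S_j=\gamma D_j.$$

b) *If no $j$ is admissible, then $N_k=\emptyset$ almost surely. Otherwise*

$$\operatorname{ess\,sup}\dim N_k=\max\{j+\gamma D_j:\ j\text{ admissible}\}.$$

Proof. Theorem 3.2 gives the emptiness assertion and the upper bound in a). Together with Lemma 2.3 and Proposition 1.1, it gives the emptiness assertion and the upper bound in b).

Let $j$ be admissible and $\sigma<\gamma D_j$. By Theorems 5.1 and 5.2, with positive probability there is a regular set of dimension at least $\sigma$. By Proposition 1.3 and countable additivity, there is a deterministic integer $\Theta$ such that, with positive probability, the data $(B,b-\Theta\eta)$ satisfy

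$$S_j\ne\emptyset,\qquad\dim S_j\ge\sigma,\qquad\dim N_k\ge j+\sigma.$$

Since $\eta$ is smooth, (G1) shows that the same holds with positive probability for $(B,b)$. Let $\sigma$ increase to $\gamma D_j$. ∎

**6.2. Corollary.** *Under the assumptions of Theorem 6.1:*

a) *almost surely every non-zero objective has at most one solution if and only if $d>2(n-2)$, or $d=2(n-2)$ and $\alpha\le2$;*

b) *$\operatorname{ess\,sup}\dim N_1$ equals $n-1$, its value for polytopes, if and only if $\alpha\ge2$ and $d+1$ divides $n-1$.*

Proof. Take $k=1$. Some $j$ is admissible exactly when $j=1$ is, and $D_1=\min\{d,\,2(n-2)-d\}$. This proves a).

For b), note that

$$j+D_j=n-1-|n-1-j(d+1)|.$$

If $\alpha<2$, every admissible $j$ has $j+\gamma D_j<j+D_j\le n-1$. If $\alpha\ge2$, then $\gamma=1$, and the value $n-1$ requires $j(d+1)=n-1$. Such a $j$ is admissible, because $D_j=jd>0$. ∎

## References

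1. G. Christov, M. Todorov. Semi-infinite optimization. Existence and uniqueness of the solution. *Math. Balkanica (N.S.)* **2** (2–3), 1988.
2. G. Nürnberger. Unicity in semi-infinite optimization. In: Parametric Optimization and Approximation. Basel, 1985.
3. R. D. Anderson, V. L. Klee. Convex functions and upper semi-continuous collections. *Duke Math. J.* **19**, 1952, 349–357.
4. J. Bolte, A. Daniilidis, A. S. Lewis. Generic optimality conditions for semialgebraic convex programs. *Math. Oper. Res.* **36**, 2011, 55–70.
5. Y. Alexander, R. Eldan. Cone points of Brownian motion in arbitrary dimension. arXiv:1805.01958, 2018.
6. V. M. Zakalyukin. Singularities of convex hulls of smooth manifolds. *Funct. Anal. Appl.* **11**, 1977, 225–227.
7. G. Molchan. The inviscid Burgers equation with fractional Brownian initial data: the dimension of regular Lagrangian points. arXiv:1611.02521, 2016.
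8. K. Handa. A remark on shocks in inviscid turbulence. In: Nonlinear Waves and Weak Turbulence. Boston, 1993, 339–345.
9. J.-P. Kahane. Positive martingales and random measures. *Chinese Ann. Math. Ser. B* **8**, 1987, 1–12.
10. V. I. Bogachev. Gaussian Measures. Providence, 1998.
11. P. Mattila. Geometry of Sets and Measures in Euclidean Spaces. Cambridge, 1995.
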